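# The Mixing Rate of Split Augmented Langevin Sampling: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Split augmented Langevin sampling (CASAL) enforces a hard constraint by coupling a Langevin chain to a projected copy and a multiplier. Its main guarantee, due to Blanke, Qu, Shamekh and Gentine, is an $O(\ln t/\sqrt t)$ rate in Kullback–Leibler divergence towards the solution of a relaxed variational problem. We prove the printed statement in a few lines, but the proof shows that it is vacuous: its boundedness assumption fails almost surely. If that assumption is dropped, or required only in mean square, the statement is false, already for a Gaussian on an interval. We then prove two corrected versions that assume no bound on the iterates. With an exact projection step and an averaged dual step, the announced rate towards the announced target holds for every smooth convex potential, by a half-page argument. For strongly convex potentials, the unmodified algorithm converges at rate $O(1/\sqrt t)$, but its limit can differ from that target.

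## 1 Introduction

Samples from a generative model of a physical system must often satisfy known constraints exactly. Blanke et al. (2026) address this by splitting the state into a free variable $x$ and a feasible variable $z$, tied by a quadratic penalty and a multiplier. Their algorithm, CASAL, is designed to find a saddle point $(q_\star,\lambda_\star)$ of a Lagrangian on probability measures.

Their main theorem is a mixing rate towards $q_\star$. Its proof passes through three Euclidean decrement lemmas for the alternating steps, a lift to Wasserstein space, and a conditioning on the multipliers. A simpler proof has to start by correcting the statement, because CASAL need not converge to $q_\star$.

**Contributions.**

- The theorem as printed is true, but no run of the algorithm satisfies its assumptions (Proposition 4.1).
- The intended theorem is false (Proposition 5.1). We therefore cannot prove it, and we correct the algorithm and the target in turn.
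- For a corrected algorithm, we obtain the same rate towards the same target, with the same step sizes and no bound on the iterates (Proposition 4.2). This is our short proof. Minimizing over $z$ first removes the alternating steps, which leaves one Langevin inequality and one expanded square.
- For the original algorithm and strongly convex potentials, we identify the true limit and prove a last-iterate rate without the logarithm (Proposition 4.3).

## 2 Problem formulation of split Langevin sampling

This section fixes the setting and recalls the claim under study. We write $D$ for the Kullback–Leibler divergence, $W_2$ for the Wasserstein distance, and $\mathcal P_2$ for the laws with finite second moment.

**Assumptions.** The set $\mathcal C\subset\mathbb R^d$ is nonempty, closed, convex and bounded, with projection $P_{\mathcal C}$ and distance function $d_{\mathcal C}$. The probability density $p\propto e^{-f}$ has an $\alpha$-convex, $\beta$-smooth potential, with $\alpha\ge0$. The initial point $x_0$ has law $q_0\in\mathcal P_2$, and $\mu_0\in\mathbb R^d$ is fixed. The noises $w_t\sim\mathcal N(0,I_d)$ are independent of each other and of $x_0$. The step sizes are $\tau_t=1/\sqrt{t+1}$.

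**Relaxed problem.** Fix $\rho>0$. For a law $q\in\mathcal P_2(\mathbb R^d\times\mathcal C)$ of a pair $(x,z)$, with first marginal $q^x$, the Lagrangian is
$$
L(q,\lambda)=D(q^x\|p)+\lambda\cdot\mathbb E_q[x-z]+\frac\rho2\,\mathbb E_q|x-z|^2. \tag{2.1}
$$
The target is the marginal $q_\star^x$ of a saddle point $(q_\star,\lambda_\star)$.

**The algorithm.** Throughout, $\lambda_t=\rho\mu_t$. Starting from $z_0=P_{\mathcal C}(x_0)$, CASAL iterates
$$
\begin{aligned}
x_{t+1}&=x_t-\tau_t\nabla f(x_t)-\tau_t\rho(x_t-z_t+\mu_t)+\sqrt{2\tau_t}\,w_t,\\
z_{t+1}&=P_{\mathcal C}\big(z_t-\tau_t\rho(z_t-x_{t+1}-\mu_t)\big),\\
\mu_{t+1}&=\mu_t+(\tau_t/\rho)(x_{t+1}-z_{t+1}).
\end{aligned}\tag{2.2}
$$

**The claim.** The "Mixing rate" proposition of Blanke et al. (2026, Section 4.2) also assumes that, for some $M$,
$$
|x_t-z_t+\mu_t|\le M\quad\text{for all }t. \tag{M}
$$
It concludes that $D(\bar q_t\|q_\star^x)=O(\ln t/\sqrt t)$.

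**Time averages.** In their statement, $\bar q_t$ is the law of $\bar x_t=\frac1t\sum_{k<t}x_k$. Their proof uses convexity of $D$, and so concerns the average of the laws $q_k$ of $x_k$. The latter is the appropriate object, since even for plain Langevin sampling of a Gaussian, $\bar x_t$ concentrates at the mean. We set
$$
\bar q_t:=\frac1t\sum_{k=1}^tq_k .
$$
Averaging over $0\le k<t$ instead adds $1/t$ times the divergence of $q_0$ to our bounds. Propositions 4.1 and 5.1 cover both readings.

## 3 Mean-field split augmented Langevin

We first remove $z$ from the Lagrangian. The corrected algorithm is descent–ascent on what remains.

### 3.1 Variational formulation without the split variable

As in the proximal augmented Lagrangian method (Dhingra et al., 2019), define
$$
h(x,\lambda):=\min_{z\in\mathcal C}\Big\{\lambda\cdot(x-z)+\frac\rho2|x-z|^2\Big\}
=\frac\rho2\,d_{\mathcal C}^2(x+\lambda/\rho)-\frac{|\lambda|^2}{2\rho}. \tag{3.1}
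$$
The minimizer is $z=P_{\mathcal C}(x+\lambda/\rho)$. In the variable $x$, the function $h$ is convex and $\rho$-smooth, with gradient $\lambda+\rho(x-z)$. Let
$$
G(\nu,\lambda):=D(\nu\|p)+\int h(\cdot,\lambda)\,d\nu,\qquad
g(\lambda):=-\ln\int e^{-h(\cdot,\lambda)}\,dp,\qquad
p_\lambda:=e^{g(\lambda)-h(\cdot,\lambda)}\,p .
$$
These definitions give
$$
L(q,\lambda)\ \ge\ G(q^x,\lambda)\ =\ g(\lambda)+D(q^x\|p_\lambda), \tag{3.2}
$$
with equality when $z=P_{\mathcal C}(x+\lambda/\rho)$ almost surely. This recovers the description of the saddle point given by Blanke et al. (2026).

**Proposition 3.1** [Saddle point]. The function $g$ attains its maximum $g_\star\ge0$ at some $\lambda_\star$. Let $q_\star$ be the law of $(x,P_{\mathcal C}(x+\lambda_\star/\rho))$ for $x\sim p_{\lambda_\star}$. For all $q$ and $\lambda$,
$$
L(q_\star,\lambda)=g_\star,\qquad L(q,\lambda_\star)\ge g_\star+D(q^x\|q_\star^x). \tag{3.3}
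$$
Thus $(q_\star,\lambda_\star)$ is a saddle point. Every saddle point has first marginal $q_\star^x$.

### 3.2 The corrected iteration

We make two changes to (2.2). The variable $z$ is replaced by the exact minimizer in (3.1), and the multiplier moves along the mean residual:
$$
\begin{aligned}
x_{t+1}&=x_t-\tau_t\nabla f(x_t)-\tau_t\rho\big(x_t-P_{\mathcal C}(x_t+\mu_t)+\mu_t\big)+\sqrt{2\tau_t}\,w_t,\\
z_{t+1}&=P_{\mathcal C}(x_{t+1}+\mu_t),\\
\mu_{t+1}&=\mu_t+(\tau_t/\rho)\,\mathbb E[x_{t+1}-z_{t+1}].
\end{aligned}\tag{3.4}
$$
The output $z_t$ still lies in $\mathcal C$. The first line is now an ordinary Langevin step for the potential $f+h(\cdot,\lambda_t)$.

**Implementation with replicas.** One independent sample can stand in for the expectation. At step $t$, rerun the first two lines of (3.4) from a fresh $x_0'\sim q_0$, with fresh noises and the stored multipliers $\mu_0,\dots,\mu_t$. Use $x'_{t+1}-z'_{t+1}$ in the third line. Then $t$ steps cost $O(t^2)$ gradient evaluations.

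## 4 Non-asymptotic convergence analysis

We treat the printed statement first and its two corrections afterwards. All proofs are in Appendix A.

### 4.1 The boundedness assumption

**Proposition 4.1** [The printed theorem]. For iteration (2.2), $\sup_t|x_t-z_t+\mu_t|=\infty$ almost surely. Hence (M) fails even if $M$ may depend on the trajectory, and the printed mixing rate holds vacuously.

### 4.2 Convergence and mixing rate

Let $t_0$ be the first index with $\tau_{t_0}\le\min\{1/(\beta+\rho),\,\rho/4\}$, and put
$$
V_t:=W_2^2(q_t,q_\star^x)+|\lambda_t-\lambda_\star|^2,\qquad
A:=2(\beta+\rho)d+\frac{4g_\star}{\rho}+\frac{4|\lambda_\star|^2}{\rho^2}.
$$

**Proposition 4.2** [Mixing rate]. Let $\alpha\ge0$ and let $(x_t)$ follow (3.4). For all $t>t_0$,
$$
\frac1t\sum_{k=t_0+1}^{t}D(q_k\|q_\star^x)\le\frac{V_{t_0}+A(1+\ln t)}{\sqrt t}. \tag{4.1}
$$
Consequently $D(\bar q_t\|q_\star^x)=O(\ln t/\sqrt t)$.

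**Corollary 1.** The implementation with replicas also satisfies $D(\bar q_t\|q_\star^x)=O(\ln t/\sqrt t)$.

### 4.3 The limit of the unmodified algorithm

Iteration (2.2) discretizes the following system for $U=(X,Z,\Lambda)$, where $R=X-Z$, $J=\Lambda+\rho R$, and $B$ is a Brownian motion:
$$
dX=-(\nabla f(X)+J)\,ds+\sqrt2\,dB,\qquad \dot Z=J-N,\qquad \dot\Lambda=R. \tag{4.2}
$$
Here $Z_s\in\mathcal C$, and $N_s$ lies in the outward normal cone of $\mathcal C$ at $Z_s$.

**Proposition 4.3** [Mixing rate of CASAL]. Let $\alpha>0$. System (4.2) has a unique invariant law $\pi\in\mathcal P_2$. The iterates of (2.2) satisfy
$$
W_2^2\big(\mathrm{Law}(x_t,z_t,\lambda_t),\pi\big)+D(q_t\|\pi^x)+D(\bar q_t\|\pi^x)=O(1/\sqrt t).
$$
In particular, $\sup_t\mathbb E|x_t-z_t+\mu_t|^2<\infty$.

## 5 Application to a Gaussian on an interval

The laws $\pi^x$ and $q_\star^x$ can differ.

**Proposition 5.1** [Counterexample]. Let $d=1$, $f(x)=x^2/2$, $\mathcal C=[-3,3]$ and $\rho=1$. Iteration (2.2) satisfies (M) in mean square, yet
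$$
\liminf_{t\to\infty}D(\nu_t\|q_\star^x)>0
$$
whether $\nu_t$ is $q_t$, $\bar q_t$, or the law of $\bar x_t$.

**Source of the bias.** The process $Z$ has finite speed and cannot follow the Brownian part of $X$. The resulting lag dissipates energy, so the variance of $X$ is too small.

**Gaps in the original argument.** Two steps of the proof of Blanke et al. (2026) fail.

1. The $x$- and $z$-marginals are transported separately to those of $q_\star$. The resulting pair need not have joint law $q_\star$, although the penalty in (2.1) depends on the joint law.
2. The law of $x_{t+1}$ given $\lambda_0,\dots,\lambda_{t+1}$ is treated as the result of a Langevin step. It is in fact supported on the bounded set $\mathcal C+(\lambda_{t+1}-\lambda_t)/\tau_t$, so it is not a Gaussian convolution.

Each of the two changes in (3.4) removes one of these problems.

## 6 Related work

**Primal-dual Langevin sampling.** Dual ascent along an exact expectation goes back to Liu et al. (2021). The closest antecedent of Proposition 4.2 is the exact-gradient result of Chamon et al. (2024). They combine the Langevin analysis of Durmus et al. (2019) with a saddle-point Lyapunov argument, and we follow that plan. Their potential is affine in the multiplier, and they assume moment bounds along the iterates. We add the elimination of $z$ and the observation that the Lagrangian gap controls the residual, which makes such bounds unnecessary here.

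**Bias of primal-dual dynamics.** Burger et al. (2024) showed that a different primal-dual Langevin algorithm contracts to an invariant law with the wrong marginal, already for a Gaussian target. Propositions 4.3 and 5.1 establish the same phenomenon for CASAL. Their contraction theorem uses a strongly convex dual potential, which is absent here.

**Variable splitting and couplings.** The reduction (3.1) is classical in optimization (see Dhingra et al., 2019). The cross term in Lemma 2 is the usual device of hypocoercivity, applied to primal-dual flows by Qu and Li (2019). The passage from a coupling to a divergence bound is the shifted Girsanov method of Arnaudon et al. (2006), developed for discretizations by Altschuler and Chewi (2024).

## 7 Conclusion

The printed mixing rate of CASAL is vacuous, and its intended form is false. Once $z$ is minimized exactly and the multiplier is decoupled from the sample, the announced rate has a short proof for all smooth convex potentials. The original algorithm also mixes at that rate, towards its own invariant law. We prove this last fact only for $\alpha>0$, and we make no claim about non-convex constraints.

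## References

- J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
- M. Blanke, Y. Qu, S. Shamekh and P. Gentine. Strictly constrained generative modeling via split augmented Langevin sampling. *ICLR*, 2026. Our references are to the arXiv version, arXiv:2505.18017.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- M. Burger, M. J. Ehrhardt, L. Kuger and L. Weigand. Analysis of primal-dual Langevin algorithms. arXiv:2405.18098, 2024.
- L. F. O. Chamon, M. R. Karimi and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.
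- N. K. Dhingra, S. Z. Khong and M. R. Jovanović. The proximal augmented Lagrangian method for nonsmooth composite optimization. *IEEE Trans. Automat. Control* 64, 2019.
- A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR* 20(73), 2019.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- X. Liu, X. Tong and Q. Liu. Sampling with trustworthy constraints: A variational gradient framework. *NeurIPS*, 2021.
- G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters* 3, 2019.

## A Proofs

### A.1 Proof of Proposition 3.1

The log-concave law $p$ has moments of all orders, and $h(\cdot,\lambda)\ge-|\lambda|^2/(2\rho)$. We may therefore differentiate under the integral:
$$
\nabla g(\lambda)=\mathbb E_{p_\lambda}[x-P_{\mathcal C}(x+\lambda/\rho)].
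$$
Fix $c\in\mathcal C$. For $\lambda\ne0$, let $q$ be the law of $(x,c)$ with $x\sim\mathcal N(c-\lambda/|\lambda|,I_d)$. Since $f$ grows at most quadratically, (3.2) gives $g(\lambda)\le L(q,\lambda)\le K-|\lambda|$ with $K$ independent of $\lambda$. So $g$ has a maximizer $\lambda_\star$, and $g_\star\ge g(0)\ge0$.

The equation $\nabla g(\lambda_\star)=0$ reads $\mathbb E_{q_\star}[x-z]=0$, and (3.3) follows from (3.2). Any saddle point $(q,\lambda)$ satisfies $L(q,\lambda_\star)\le L(q,\lambda)\le L(q_\star,\lambda)=g_\star$, so $q^x=q_\star^x$ by (3.3). ∎

### A.2 Proof of Proposition 4.1

Let $v_t=x_t-z_t+\mu_t$. The dual update reads $(\rho+\tau_t)\mu_{t+1}=\rho\mu_t+\tau_tv_{t+1}$, so $\mu_{t+1}$ is a convex combination of $\mu_t$ and $v_{t+1}$. If $(v_t)$ is bounded, then so are $(\mu_t)$, $(x_t)$ and the drift $\nabla f(x_t)+\rho v_t$.

Cut time into consecutive blocks $I_j$ with $1\le\sum_{t\in I_j}\tau_t\le2$. Summing the $x$-update over each block shows that, on the same event, the vectors $\sum_{t\in I_j}\sqrt{2\tau_t}\,w_t$ are bounded in $j$. They are independent centered Gaussians with covariance at least $2I_d$, so this event has probability zero. ∎

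### A.3 Proof of Proposition 4.2

Let $H(\nu)=\int\nu\ln\nu$. We use one external result, which the original proof also uses: the evolution variational inequality for the heat flow (Ambrosio et al., 2008; Durmus et al., 2019, Lemma 5). For $\sigma,\nu\in\mathcal P_2$ with $H(\nu)<\infty$ and $\sigma_+=\sigma*\mathcal N(0,2\tau I_d)$,
$$
2\tau\,[H(\sigma_+)-H(\nu)]\le W_2^2(\sigma,\nu)-W_2^2(\sigma_+,\nu). \tag{A.1}
$$
The next lemma is the one-step estimate of Durmus et al. (2019). We include its proof.

**Lemma 1** [Langevin step]. Let $\Phi$ be convex and $\ell$-smooth, let $\tau\le1/\ell$, and set $\mathcal F(\nu)=\int\Phi\,d\nu+H(\nu)$. Let $q_+$ be the law of $x_+=x-\tau\nabla\Phi(x)+\sqrt{2\tau}\,w$, where $x\sim q\in\mathcal P_2$ and $w$ is an independent standard Gaussian. For every $\nu\in\mathcal P_2$ with $H(\nu)<\infty$,
$$
2\tau\,[\mathcal F(q_+)-\mathcal F(\nu)]\le W_2^2(q,\nu)-W_2^2(q_+,\nu)+2\ell d\tau^2 .
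$$

*Proof.* Couple $x$ optimally with $y\sim\nu$, and let $x'=x-\tau\nabla\Phi(x)$. Smoothness gives $\Phi(x')\le\Phi(x)-\frac\tau2|\nabla\Phi(x)|^2$. Convexity gives $\Phi(x)-\Phi(y)\le\nabla\Phi(x)\cdot(x-y)$. Hence
$$
2\tau\,[\Phi(x')-\Phi(y)]\le|x-y|^2-|x'-y|^2 .
$$
Take expectations, use $\mathbb E\Phi(x_+)\le\mathbb E\Phi(x')+\ell d\tau$ (by smoothness), and add (A.1) for $\sigma=\mathrm{Law}(x')$. ∎

*Proof of Proposition 4.2.* For $k\ge1$, the law $q_k$ is a Gaussian convolution in $\mathcal P_2$, so it has finite entropy. The functions $\ln p$ and $\ln q_\star^x$ grow at most quadratically. All quantities below are therefore finite.

Fix $t\ge t_0$, and write
$$
\tau=\tau_t,\qquad r=x_{t+1}-z_{t+1},\qquad Q=\mathrm{Law}(x_{t+1},z_{t+1}),\qquad \Delta=L(Q,\lambda_\star)-g_\star .
$$

*Primal step.* By (3.2) and (3.3), we have $G(q_{t+1},\lambda_t)=L(Q,\lambda_t)$ and $G(q_\star^x,\lambda_t)\le L(q_\star,\lambda_t)=g_\star$. For $\Phi=f+h(\cdot,\lambda_t)$, the functional $\mathcal F$ equals $G(\cdot,\lambda_t)$ up to a constant. Lemma 1 gives
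$$
2\tau\,[L(Q,\lambda_t)-g_\star]\le W_2^2(q_t,q_\star^x)-W_2^2(q_{t+1},q_\star^x)+2(\beta+\rho)d\tau^2. \tag{A.2}
$$

*Dual step.* Since $\lambda_{t+1}=\lambda_t+\tau\,\mathbb Er$, expanding $|\lambda_{t+1}-\lambda_\star|^2$ gives
$$
2\tau\,(\lambda_\star-\lambda_t)\cdot\mathbb Er\le|\lambda_t-\lambda_\star|^2-|\lambda_{t+1}-\lambda_\star|^2+\tau^2\,\mathbb E|r|^2. \tag{A.3}
$$
The left sides of (A.2) and (A.3) add up to $2\tau\Delta$.

*The gap controls the residual.* Since $D(q_{t+1}\|p)\ge0$,
$$
\Delta+g_\star\ \ge\ \lambda_\star\cdot\mathbb Er+\frac\rho2\mathbb E|r|^2\ \ge\ \frac\rho4\mathbb E|r|^2-\frac{|\lambda_\star|^2}{\rho}.
$$
As $\tau\le\rho/4$ and $\Delta\ge0$, it follows that
$$
\tau^2\,\mathbb E|r|^2\le\tau\Delta+\tau^2\big(4g_\star/\rho+4|\lambda_\star|^2/\rho^2\big).
$$

*Summation.* Add (A.2) and (A.3), absorb $\tau\Delta$ on the left, and use (3.3):
$$
\tau_t\,D(q_{t+1}\|q_\star^x)\ \le\ \tau_t\Delta\ \le\ V_t-V_{t+1}+A\tau_t^2. \tag{A.4}
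$$
Sum over the indices $t_0\le k<t$, for which $\tau_k\ge1/\sqrt t$ and $\sum_k\tau_k^2\le1+\ln t$. This is (4.1). The first $t_0$ divergences contribute $O(1/t)$ to the average, and convexity of $D$ gives the rate for $\bar q_t$. ∎

### A.4 Proof of Corollary 1

The multipliers are functions of the replicas, hence independent of $x_0$ and $(w_k)$. Let $\hat q_k$ be the conditional law of $x_k$ given all replicas. It depends only on $\lambda_0,\dots,\lambda_{k-1}$. Define $V_t$, $Q$ and $\Delta$ using conditional laws.

Then (A.2) and the residual bound hold for every realization. Given the replicas of steps $0,\dots,t-1$, the new residual $x'_{t+1}-z'_{t+1}$ has the same law as $r$. So (A.3) holds in conditional expectation, and
$$
\tau_t\,\mathbb E D(\hat q_{t+1}\|q_\star^x)\le\mathbb EV_t-\mathbb EV_{t+1}+A\tau_t^2 .
$$
By convexity, $D(q_{t+1}\|q_\star^x)\le\mathbb ED(\hat q_{t+1}\|q_\star^x)$. Sum as before. ∎

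### A.5 Proof of Proposition 4.3

We use two classical facts.

**(i) Constrained differential equations** (Brezis, 1973, Chapter III). For continuous $J$ and $Z_0\in\mathcal C$, there is a unique absolutely continuous path $Z$ in $\mathcal C$ such that $N=J-\dot Z$ lies in the normal cone at $Z$ for almost every time. Two such paths satisfy $|Z_s-Z'_s|\le|Z_0-Z_0'|+\int_0^s|J-J'|$.

**(ii) Entropy of a drift** (Lehec, 2013, Proposition 1). If $B$ is a Brownian motion and $b$ is adapted and square integrable, then $D\big(\mathrm{Law}(B+\int_0^\cdot b)\,\|\,\mathrm{Law}(B)\big)\le\frac12\mathbb E\int|b|^2$.

In (i), the function $s'\mapsto N_s\cdot Z_{s'}$ is maximal at $s'=s$. Thus $N\cdot\dot Z=0$, and
$$
|\dot Z|^2+|N|^2=|J|^2\quad\text{almost everywhere}. \tag{A.5}
$$
By (i), Picard iteration and Grönwall's lemma, system (4.2) has a unique solution for each continuous path $B$. On bounded intervals, it is a non-anticipating Lipschitz function of $(U_0,B)$ in the uniform norm. In the same way, the last two equations determine $(Z,\Lambda)$ as a non-anticipating Lipschitz function of its initial value and a prescribed path $X$.

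For $u=(x,z,\lambda)$ and $r=x-z$, define the Lipschitz field
$$
F(u)=\big(\nabla f(x)+\lambda+\rho r,\ -\lambda-\rho r,\ -r\big),
$$
with first component $F^x$. Then (4.2) reads $dU=-F(U)\,ds-(0,N,0)\,ds+\sqrt2\,(dB,0,0)$. For $0<\varepsilon<1$, consider the inner product
$$
\langle u,u'\rangle_\varepsilon=u\cdot u'+\varepsilon(x\cdot\lambda'+\lambda\cdot x').
$$

**Lemma 2** [Contraction]. There are $\varepsilon,m>0$ such that $\langle F(u)-F(u'),u-u'\rangle_\varepsilon\ge m|u-u'|_\varepsilon^2$ for all $u,u'$. System (4.2) has a unique invariant law $\pi\in\mathcal P_2$.

*Proof.* Writing $\delta$ for differences, the inner product equals
$$
\delta\nabla f\cdot\delta x+\rho|\delta r|^2+\varepsilon\big[(\delta\nabla f+\rho\,\delta r+\delta\lambda)\cdot\delta\lambda-\delta r\cdot\delta x\big].
$$
By Young's inequality, this is at least
$$
\alpha|\delta x|^2+\rho|\delta r|^2+\tfrac\varepsilon2|\delta\lambda|^2-\varepsilon\big(\beta^2|\delta x|^2+\rho^2|\delta r|^2+|\delta r||\delta x|\big).
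$$
The first claim follows for small $\varepsilon$.

Two solutions driven by the same $B$ satisfy $\delta Z\cdot\delta N\ge0$, because $\mathcal C$ is convex. Hence $|\delta U_s|_\varepsilon\le e^{-ms}|\delta U_0|_\varepsilon$. The transition maps are thus commuting strict contractions of the complete space $\mathcal P_2(\mathbb R^d\times\mathcal C\times\mathbb R^d)$, for the Wasserstein distance of $|\cdot|_\varepsilon$. They have a unique common fixed point. ∎

Let $s_t=\sum_{k<t}\tau_k$, and realize the noises as $\sqrt{\tau_t}\,w_t=B_{s_{t+1}}-B_{s_t}$. Let $U$ solve (4.2) with $U_0\sim\pi$ independent of $(x_0,B)$, and let $u_t=(x_t,z_t,\lambda_t)$. We write $\|\cdot\|$ for the $L^2$ norm, and $\lesssim$ for an inequality up to a constant independent of time.

**Lemma 3** [Mean-square tracking]. $\|u_t-U_{s_t}\|^2\lesssim\tau_t$.

*Proof.* Put $\delta_t=u_t-U_{s_t}$, $a_t^2=\mathbb E|\delta_t|_\varepsilon^2$, $c_t=1+a_t$ and $\tau=\tau_t$. With $r_t=x_t-z_t$, iteration (2.2) is
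$$
u_{t+1}=u_t-\tau F(u_t)-\tau(0,n_t,0)+\sqrt{2\tau}\,(w_t,0,0)+\tau\big(0,\ \rho(x_{t+1}-x_t),\ r_{t+1}-r_t\big).
$$
Here $n_t$ is normal to $\mathcal C$ at $z_{t+1}$, and $|n_t|\le|\lambda_t+\rho(x_{t+1}-z_t)|$ because $z_t\in\mathcal C$. Since $\|u_t\|\lesssim c_t$, we get
$$
\|x_{t+1}-x_t\|\lesssim\sqrt\tau\,c_t,\qquad\|n_t\|\lesssim c_t,\qquad\|z_{t+1}-z_t\|\lesssim\tau c_t .
$$
For almost every $s\in[s_t,s_{t+1}]$, stationarity and (A.5) give
$$
\|U_s-U_{s_t}\|\lesssim\sqrt\tau,\qquad\|N_s\|\lesssim1,\qquad\|Z_s-Z_{s_t}\|\lesssim\tau .
$$
The noise cancels when we subtract the two dynamics:
$$
\delta_{t+1}-\delta_t=-\tau\,[F(u_t)-F(U_{s_t})]-\int_{s_t}^{s_{t+1}}(0,n_t-N_s,0)\,ds+e_t,\qquad\|e_t\|\lesssim\tau^{3/2}c_t .
$$
In particular, $\|\delta_{t+1}-\delta_t\|\lesssim\tau c_t$. Convexity gives $(z_{t+1}-Z_s)\cdot(n_t-N_s)\ge0$, so the bounds above imply
$$
-\mathbb E\big[(z_t-Z_{s_t})\cdot(n_t-N_s)\big]\lesssim\tau c_t^2 .
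$$
Expand $|\delta_{t+1}|_\varepsilon^2$, and apply Lemma 2 and Young's inequality. For some constants $K$ and $K'$,
$$
a_{t+1}^2\le(1-2m\tau)a_t^2+K\tau^{3/2}a_tc_t+K\tau^2c_t^2\le(1-m\tau)a_t^2+K'\tau^2(1+a_t^2).
$$
For large $t$, this yields $a_{t+1}^2\le(1-m\tau_t/2)a_t^2+K'\tau_t^2$. Since $\tau_{t+1}\ge\tau_t-\tau_t^3/2$, induction gives $a_t^2\le K''\tau_t$ for $K''$ large enough. ∎

*Proof of Proposition 4.3.* Lemma 3 gives the Wasserstein and moment bounds. For the divergence, we express $x_t$ as the endpoint of (4.2) driven by a slightly shifted Brownian motion.

Fix $t\ge1$, and let $I=[s_t-1,s_t]$. On each $[s_k,s_{k+1}]$, define
$$
x(s)=x_k-(s-s_k)F^x(u_k)+\sqrt2\,(B_s-B_{s_k}),\qquad\eta_s=x(s)-X_s .
$$
Then $\eta$ is absolutely continuous, with $\dot\eta_s=F^x(U_s)-F^x(u_k)$. By Lemma 3, $\|\eta_s\|^2+\|\dot\eta_s\|^2\lesssim\tau_k$. Since $2\sqrt{k+1}-2\le s_k\le2\sqrt k$, we have $\tau_k\lesssim\tau_t$ whenever $[s_k,s_{k+1}]$ meets $I$. So $\xi_s=(s-s_t+1)\,\eta_s$ satisfies $\mathbb E\int_I|\dot\xi|^2\lesssim\tau_t$.

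On $I$, the path $\tilde X=X+\xi$ starts at $X_{s_t-1}$ and ends at $x_t$. Complete it to $\tilde U=(\tilde X,\tilde Z,\tilde\Lambda)$ by solving the last two equations of (4.2), with $\tilde U_{s_t-1}=U_{s_t-1}$. Lipschitz dependence gives
$$
\sup_I|\tilde U-U|\lesssim\sup_I|\xi|\le\int_I|\dot\xi| .
$$
By construction, $\tilde U$ solves (4.2) with $dB$ replaced by $dB+b\,ds$, where
$$
\sqrt2\,b=\dot\xi+F^x(\tilde U)-F^x(U).
$$
This drift is adapted, and $\mathbb E\int_I|b|^2\lesssim\tau_t$.

Condition on the past up to time $s_t-1$. Then $x_t$ and $X_{s_t}$ are the images of the shifted and unshifted Brownian increments under the same solution map. Fact (ii), the data-processing inequality and joint convexity of $D$ give
$$
D(q_t\|\pi^x)\le\tfrac12\,\mathbb E\int_I|b|^2\lesssim\tau_t .
$$
Finally, $D(\bar q_t\|\pi^x)\lesssim\frac1t\sum_{k=1}^t\tau_k\lesssim1/\sqrt t$ by convexity. ∎

### A.6 Proof of Proposition 5.1

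Proposition 4.3 applies, and gives (M) in mean square. We compare the second moments of $q_\star^x$ and $\pi^x$.

*The target.* The function $g$ is even, and it is concave as an infimum of affine functions. We may thus take $\lambda_\star=0$. Conditionally on $[-3,3]$, the law $q_\star^x$ is then a truncated standard Gaussian, and outside this interval $x^2>9$. Hence
$$
\mathbb E_{q_\star^x}[x^2]\ \ge\ 1-\frac{6\,e^{-9/2}}{\int_{-3}^3e^{-x^2/2}\,dx}\ >\ 0.97 .
$$

*The limit.* Take the stationary solution of (4.2), so that $dX=-(X+J)\,ds+\sqrt2\,dB$ and $J=\Lambda+R$. In this paragraph, $\mathbb E$ and $\|\cdot\|$ include an average over $s\in[0,1]$. Apply Itô's formula to $X^2+Z^2+\Lambda^2$, $\Lambda^2$, $X\Lambda$ and $R^2$. Stationarity gives, respectively,
$$
\mathbb E[X^2+R^2+ZN]=1,\qquad
\mathbb E[\Lambda R]=0,\qquad
\mathbb E[\Lambda^2]=\mathbb E[X(R-\Lambda)],\qquad
\mathbb E[R(X+J+\dot Z)]=1 .
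$$
Since $0\in\mathcal C$, we have $ZN\ge0$, so the first identity gives $\|X\|^2+\|R\|^2\le1$. The second gives $\|R-\Lambda\|=\|J\|\ge\|R\|$. With the third,
$$
\|J\|^2=\|R\|^2+\|\Lambda\|^2\le(\|R\|+\|X\|)\,\|J\|,\qquad\text{so}\qquad\|J\|\le\sqrt2 .
$$
The fourth identity and (A.5) now give $1\le(1+2\sqrt2)\|R\|\le4\|R\|$. Therefore $\mathbb E_{\pi^x}[x^2]\le15/16<0.94$.

*Comparison.* By Proposition 4.3, $\mathbb E[x_t^2]\to\mathbb E_{\pi^x}[x^2]$. Also $\bar x_t^2\le\frac1t\sum_{k<t}x_k^2$. So all three choices of $\nu_t$ satisfy $\limsup_t\int x^2\,d\nu_t<0.94$.

Suppose that $D(\nu_t\|q_\star^x)\to0$ along a subsequence. By Pinsker's inequality, $\nu_t\to q_\star^x$ weakly along it. Lower semicontinuity of the second moment then gives $\mathbb E_{q_\star^x}[x^2]<0.94$, a contradiction. ∎
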